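# THE EXACT STABILITY THRESHOLD OF A DISTRIBUTED PROJECTION NETWORK FOR NONCONVEX QUADRATIC PROGRAMMING WITH MOVING DATA

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhao and Liu proved that a projection network on a connected undirected graph solves a decomposable quadratic program when $2Q+C^TC+L$ is positive definite. We determine what this matrix characterizes. For fixed data admitting Lagrange multipliers, the weaker condition $Q+C^TC+L\succ0$ suffices. For moving data, with $m$ agents in dimension $n$ and $(m-1)(n-1)\ge2$, the network always forgets its initial state if and only if $2Q+C^TC+L\succeq0$ and $Q+C^TC+L\succ0$. The same criterion holds when the local sets are any prescribed balls and only the linear costs move. If the first matrix has a negative eigenvalue, arbitrarily small and slow oscillations of local hyperplane constraints can cause exponential growth. Its smallest eigenvalue also gives the exact $L^2$ Lipschitz constant from the linear costs to the output. The criterion fails in the remaining dimensions with $m\ge2$.

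**Keywords:** Decomposable nonconvex quadratic programming, multi-agent network, time-varying optimization, incremental stability, circle criterion

## 1 Introduction

Continuous-time optimization networks are often left running while prices, measurements and constraints change. A basic requirement in this setting is that the output should eventually depend on the data alone, and not on the initial state. Convergence for each fixed problem does not guarantee this.

Building on the multi-agent model in [2], Zhao and Liu [1] proposed a projection network for quadratic programs whose local costs may be nonconvex. Their convergence condition, $2Q+C^TC+L\succ0$, combines the objective, constraint and coupling matrices. The factor 2 is unexpected, because the Hessian of the augmented Lagrangian is $Q+C^TC+L$. It is natural to ask whether the factor comes from the proof or from the network.

Primal-dual dynamics with moving data have been studied through contraction theory in [3, 4, 5], and tracking bounds for nonconvex problems are given in [6, 7]. For a closely related proximal flow, [8] proves nonexpansiveness under strong convexity and restrictions on the gains. These results give sufficient conditions. In feedback theory, the circle criterion [9] is a sufficient condition for incremental stability, while the multipliers of [10] give stability under weaker conditions. Multipliers need not preserve incremental properties [11], as the examples in [12, 13] show. Converse theorems are available when the uncertainty has memory [14], or when the loop is lifted to higher dimension [15]. Neither setting covers a given network in which each agent applies a memoryless projection in a fixed dimension.

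This paper shows that the factor 2 can be removed for fixed data with multipliers, and that it is exact for moving data when $(m-1)(n-1)\ge2$. Under this dimension condition we obtain a necessary and sufficient criterion and the exact incremental gain, for every connected graph and all matrices $Q_i$, $C_i$. Sufficiency uses the Lyapunov function of [1], applied to two solutions as in the circle criterion. The main contribution is necessity. A negative direction of the matrix produces energy only in total and on average, whereas each projection imposes a constraint at every agent and every instant. We show that the multipliers can store this energy over time, and that small phase shifts can distribute it among the agents.

Section 2 formulates the problem. Section 3 describes the network and proves the results. Section 4 gives an explicit example, and Section 5 concludes.

## 2 Time-varying Problem and Optimality Condition

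### 2.1 Problem Formulation

At time $t$, consider

$$
\begin{aligned}
&\text{minimize}&&\sum_{i=1}^m\Big(\tfrac12x^TQ_ix+q_i(t)^Tx\Big),\\
&\text{subject to}&&C_ix=d_i(t),\quad x\in\Omega_i(t),\quad i=1,\dots,m,
\end{aligned}\tag{1}
$$

where $x\in\mathbb R^n$, $m\ge2$, the $Q_i$ are symmetric, and the $\Omega_i(t)$ are nonempty, closed and convex. The equality constraints may be absent. The agents communicate over a connected undirected graph with weights $a_{ij}$ and Laplacian $L_m$.

For a vector in $\mathbb R^{mn}$, the subscript $i$ denotes the block of agent $i$. Put $Q=\operatorname{blkdiag}(Q_i)$, $C=\operatorname{blkdiag}(C_i)$, $L=L_m\otimes I_n$ and $\Omega(t)=\prod_i\Omega_i(t)$. Let $\phi_t$ be the projection onto $\Omega(t)$.

The matrices are fixed, and we call $(q,d,\Omega)$ the *data*. We assume that $q$, $d$ and $t\mapsto\phi_t(u)$, for each $u$, are measurable and locally bounded.

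### 2.2 Optimality Condition

Define

$$
A=\begin{pmatrix}C\\L^{1/2}\end{pmatrix},\qquad b=\begin{pmatrix}d\\0\end{pmatrix},\qquad K=A^TA=C^TC+L,\qquad H=Q+K .
$$

For fixed data, (1) is equivalent to minimizing $f(y)=\frac12y^TQy+q^Ty$ over $y\in\Omega$ with $Ay=b$. A *KKT pair* $(y^*,\zeta^*)$ is a solution of

$$
y^*=\phi(y^*-Qy^*-q-A^T\zeta^*),\qquad Ay^*=b. \tag{2}
$$

If $H\succ0$ and (2) holds, then $y^*$ is the unique optimal solution. Indeed, it minimizes over $\Omega$ the strongly convex function $f(y)+\zeta^{*T}(Ay-b)+\frac12\|Ay-b\|^2$, which equals $f$ on the feasible set.

## 3 Continuous-time Network and Threshold Analysis

### 3.1 Model Description

The network is

$$
\begin{cases}
\dot y=\kappa\big[-y+\phi_t\big(y-Qy-q-C^T(v+Cy-d)-z-Ly\big)\big],\\
\dot v=Cy-d,\\
\dot z=Ly,
\end{cases}\tag{3}
$$

with $z(0)\in\operatorname{ran}L$. The model of [1] has $\kappa=2$, and we allow any $\kappa>0$. The right-hand side is globally Lipschitz in the state, so absolutely continuous solutions exist for all $t\ge0$ and are unique.

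Writing $z=L^{1/2}\zeta'$ and $\zeta=(v,\zeta')$ gives

$$
\dot y=\kappa(p-y),\qquad\dot\zeta=Ay-b,\qquad p=\phi_t(u),\qquad u=(I-H)y-q+A^T(b-\zeta). \tag{4}
$$

We also use

$$
e=p-y,\qquad\nu=u-p,\qquad\chi=\zeta+Ay/\kappa,
$$

so that $\dot\chi=Ap-b$. The matrix of interest is

$$
M=H-K/\kappa,\qquad\mu=\lambda_{\min}(M).
$$

For $\kappa=2$, it equals $\frac12(2Q+C^TC+L)$.

We say that the network *forgets its initial state* on a class of data if, for all data in that class, any two solutions satisfy $y(t)-y'(t)\to0$. The converse results require

$$
(m-1)(n-1)\ge2. \tag{D}
$$

The symbol $\Delta$ denotes the difference between two solutions.

**Lemma 1** *For two solutions with the same $d$ and $\Omega$, let*

$$
V=\frac1{2\kappa}\Delta y^T(I+M)\Delta y+\frac12\|\Delta\chi\|^2 .
$$

*Then $\Delta p_i^T\Delta\nu_i\ge0$ for every $i$, and*

$$
\dot V=-\|\Delta e\|^2-\Delta y^TM\Delta y-\Delta p^T\Delta q-\Delta p^T\Delta\nu. \tag{5}
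$$

**Proof** The inequalities are (B1) in the Appendix. From (4),

$$
-\Delta\nu=\Delta e+M\Delta y+A^T\Delta\chi+\Delta q. \tag{6}
$$

Multiply by $\Delta p=\Delta y+\Delta e$ and use $\dot V=\Delta e^T(I+M)\Delta y+\Delta\chi^TA\Delta p$. ∎

### 3.2 Consensus Analysis for Fixed Data

**Theorem 2** *Suppose that the data are constant, a KKT pair exists, and $Q+C^TC+L\succ0$. Then, for every $\kappa>0$ and every initial state, all $y_i(t)$ converge to the unique optimal solution of (1).*

**Proof** Take differences with the equilibrium given by (2). Let $\Phi$ be the convex function with $\nabla\Phi=\phi$ from the Appendix, and put

$$
E=\frac1\kappa\big[\Phi(u)-\Phi(u^*)-y^{*T}\Delta u\big]+\frac12\|\Delta\chi\|^2\ge0 .
$$

By (4), $\Delta u+\Delta\dot u/\kappa=(I-H)\Delta p-A^T\Delta\chi$. Therefore

$$
\dot E=-\Delta p^TH\Delta p-\Delta p^T\Delta\nu\le-\Delta p^TH\Delta p .
$$

Thus $\Delta p\in L^2$, and $\Delta\dot y=\kappa(\Delta p-\Delta y)$ gives $\Delta y\to0$. ∎

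**Remark 3.1** This is a Popov multiplier argument (compare [10]), and it needs fixed data. The hypothesis cannot be weakened to $Q+cK\succ0$ for any $c>1$. Take two agents with $a_{12}=1$, no equalities, $q=0$, $\Omega_1=\{0\}$, $\Omega_2=\mathbb R^n$ and $Q_2=-I$. Then $Q+cL\succ0$ for large $Q_1$, but the solutions with $y_1=0$ satisfy $\ddot y_2+\kappa y_2=0$.

### 3.3 Construction of Exact Oscillations

For a curve $w$ in $\mathbb R^{mn}$, define

$$
\mathcal Pw=\dot w+\ddot w/\kappa,\qquad\mathcal Nw=\ddot w/\kappa+H\dot w+Kw .
$$

If $\Delta y=\dot w$ and $\Delta\zeta=Aw$, then $\Delta p=\mathcal Pw$ and $-\Delta\nu=\mathcal Nw+\Delta q$. We will construct curves for which each product $(\mathcal Pw)_i^T(\mathcal Nw)_i$ is controlled at every instant.

For $\xi\in\mathbb R^{mn}$, let $L_\xi$ be the $m\times m$ Laplacian with the signed weights $a_{ij}\xi_i^T\xi_j$. Call $\xi$ *regular* if:

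- every $\xi_i$ is nonzero, and $L_\xi$ has rank $m-1$;
- there is $g=Kw^0$ with $g_i\ne0$ and $g_i^T\xi_i=0$ for all $i$.

Under (D), regular vectors are dense (Lemma 9 in the Appendix).

Fix a regular $\xi$, together with $g$ and $w^0$. Note that $\sum_ig_i^Tw_i^0=w^{0T}Kw^0>0$. For $\omega>0$, put $T=2\pi/\omega$ and $\tau=\omega^2/\kappa^2$. For parameters $\pi=(\alpha,\theta,s)\in\mathbb R^m\times\mathbb R^m\times\mathbb R$, put

$$
\psi_i(t)=\xi_i\sin\omega(t+\alpha_i)
$$

and

$$
\begin{aligned}
R_i(\omega,\pi)={}&\sum_j\xi_i^TM_{ij}\xi_j\cos\omega(\alpha_i-\alpha_j)+\Big(1+\frac{\omega^2}\kappa\Big)\sum_ja_{ij}\xi_i^T\xi_j\frac{\sin\omega(\alpha_i-\alpha_j)}\omega\\
&+\big[\tau-(1+\tau)\theta_i\big]\|\xi_i\|^2+s\,g_i^Tw_i^0 .
\end{aligned}\tag{7}
$$

The second sum transfers energy between agents, as phase differences do in a lossless alternating-current network.

**Lemma 3** *Fix $\omega>0$. Let $\Pi$ be an $m$-dimensional subspace of parameters on which $R(\omega,\cdot)$ has a zero $\pi^0$ with nonsingular Jacobian. For all small $\eta>0$, there are $\pi=\pi^0+O(\eta)$ in $\Pi$ and a $T$-periodic function*

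$$
W=w^0+\eta\psi+O(\eta^2)\quad\text{in }C^3
$$

*with the following property. If*

$$
\sigma=\eta^2\omega^2s/2,\qquad w=e^{\sigma t}W,\qquad G_i=(\mathcal Nw)_i-\theta_i(\mathcal Pw)_i,
$$

*then*

$$
G_i(t)^T(\mathcal Pw)_i(t)=0\qquad\text{for all }i,t. \tag{8}
$$

*Moreover, $e^{-\sigma t}G_i$ is $T$-periodic and equals $g_i+O(\eta)$ in $C^1$.*

**Proof** Let $X^k$ be the Banach space of $T$-periodic $C^k$ functions with values in $\mathbb R^m$, and let $X_0^k$ be its subspace of mean zero. For $h\in X_0^3$ and $\pi\in\Pi$, set

$$
W_i=w_i^0+\eta\psi_i+\eta^2h_ig_i .
$$

Then

$$
\begin{aligned}
e^{-\sigma t}(\mathcal Pw)_i&=\eta(\mathcal P\psi)_i+\eta^2\Big[(\mathcal Ph_i)g_i+\frac{\omega^2s}2w_i^0\Big]+O(\eta^3),\\
e^{-\sigma t}G_i&=g_i+\eta\big[(\mathcal N\psi)_i-\theta_i(\mathcal P\psi)_i\big]+O(\eta^2).
\end{aligned}
$$

Both expressions are polynomials in $\eta$. Their coefficients are periodic $C^1$ functions that depend smoothly on $(h,\pi)$.

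Since $g_i^T\xi_i=0$, their inner product is divisible by $\eta^2$. The quotients define a smooth map $F:\mathbb R\times X_0^3\times\Pi\to X^1$, with

$$
F_i(0,h,\pi)=\|g_i\|^2\mathcal Ph_i+(\mathcal P\psi)_i^T\big[(\mathcal N\psi)_i-\theta_i(\mathcal P\psi)_i\big]+\frac{\omega^2s}2g_i^Tw_i^0 .
$$

To compute the mean, multiply the conjugate symbol of $\mathcal P$ by the symbol of $\mathcal N$:

$$
\Big(-\mathrm i\omega-\frac{\omega^2}\kappa\Big)\Big(K-\frac{\omega^2}\kappa I+\mathrm i\omega H\Big)=\omega^2(M+\tau I)-\mathrm i\omega\Big(K+\frac{\omega^2}\kappa(H-I)\Big).
$$

The off-diagonal blocks of both $K$ and $H$ are $-a_{ij}I$. Also, $\|(\mathcal P\psi)_i\|^2$ has mean $\frac12\omega^2(1+\tau)\|\xi_i\|^2$. It follows that $F_i(0,h,\pi)$ has mean $\frac12\omega^2R_i(\omega,\pi)$.

The operator $\mathcal P=\frac d{dt}\big(1+\frac1\kappa\frac d{dt}\big)$ is an isomorphism from $X_0^3$ onto $X_0^1$. Hence $F(0,h^0,\pi^0)=0$ for some $h^0$. With respect to the splitting $X^1=X_0^1\oplus\mathbb R^m$, the derivative of $F$ in $(h,\pi)$ at this point is block triangular with invertible diagonal blocks. The implicit function theorem solves $F=0$ for small $\eta$, which is (8). ∎

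**Lemma 4** *The hypothesis of Lemma 3 holds in each of the following cases.*

1. *For every $\omega>0$, with $\Pi=\{\alpha=0,\ s=0\}$. Here $(1+\tau)\theta_i^0\|\xi_i\|^2=\xi_i^T((M+\tau I)\xi)_i$.*
2. *If $\xi^TM\xi<0$, for all small $\omega>0$, with $\Pi=\{\sum_i\alpha_i=0,\ \theta=0\}$. Here $s^0>0$.*
3. *If $\xi^TM\xi<0$, for all small $\omega>0$, with $\Pi=\{\sum_i\alpha_i=0,\ \theta_1=\dots=\theta_m,\ s=0\}$. Here $\theta_i^0<0$.*

**Proof** The first case is immediate from (7). For the others, $R$ extends smoothly to $\omega=0$, where it is affine:

$$
R_i(0,\pi)=\xi_i^T(M\xi)_i+(L_\xi\alpha)_i-\theta_i\|\xi_i\|^2+s\,g_i^Tw_i^0 .
$$

The matrix $L_\xi$ maps the zero-sum vectors bijectively onto themselves. The vectors $(g_i^Tw_i^0)_i$ and $(\|\xi_i\|^2)_i$ have positive sums. So in both cases $R(0,\cdot)$ is a bijection from $\Pi$ onto $\mathbb R^m$.

Summing over $i$ shows that its zero satisfies

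$$
s=-\frac{\xi^TM\xi}{w^{0T}Kw^0}>0\quad\text{in case 2},\qquad\theta_i=\frac{\xi^TM\xi}{\|\xi\|^2}<0\quad\text{in case 3}.
$$

This zero, its sign and its nonsingularity persist for small $\omega$ by the implicit function theorem. ∎

The next lemma realizes these oscillations with fixed sets. From now on, $B_i$ is an arbitrary closed ball with center $c_i$ and radius $r_i>0$, and $c=(c_1,\dots,c_m)$. The term *ball data* means that $\Omega_i=B_i$, that $d$ is a prescribed constant, and that only $q$ varies.

**Lemma 5** *Let $w$ be given by Lemma 3 with $s=0$ and $\eta$ so small that no $G_i$ vanishes. Let $\rho_1,\dots,\rho_m>0$. For small $\varepsilon>0$, there are ball data $q^\pm$ and corresponding solutions such that*

$$
y^+-y^-=2\varepsilon\dot w,\qquad q_i^+-q_i^-=-2\varepsilon(\theta_i+\rho_i)(\mathcal Pw)_i. \tag{9}
$$

*If $Ac=b$, the data and the solutions can be taken $2T$-periodic. Alternatively, for any $c$, the solutions can be given the same initial state, with (9) holding for $t\ge1$.*

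**Proof** Let $S(t)=(-1)^{\lfloor t/T\rfloor}$ and $\ell_i=(r_i^2-\varepsilon^2\|(\mathcal Pw)_i\|^2)^{1/2}$. Define

$$
\bar p_i=c_i+S\ell_i\frac{G_i}{\|G_i\|},\qquad p^\pm=\bar p\pm\varepsilon\mathcal Pw,\qquad\nu_i^\pm=\Big(\rho_i\mp\frac{S\varepsilon\|G_i\|}{\ell_i}\Big)(p_i^\pm-c_i).
$$

By (8), $p_i^\pm$ lies on the boundary of $B_i$. For small $\varepsilon$, $\nu_i^\pm$ is an outward normal there, so $\phi(p^\pm+\nu^\pm)=p^\pm$. Subtraction gives

$$
\nu_i^+-\nu_i^-=2\varepsilon\big[\rho_i(\mathcal Pw)_i-G_i\big]. \tag{10}
$$

Let $\bar y$ be the $2T$-periodic solution of $\dot{\bar y}=\kappa(\bar p-\bar y)$, and let $\bar\zeta(t)=\int_0^t(A\bar y-b)$. Put

$$
y^\pm=\bar y\pm\varepsilon\dot w,\qquad\zeta^\pm=\bar\zeta\pm\varepsilon Aw,
$$

$$
q^\pm=(I-H)y^\pm+A^T(b-\zeta^\pm)-p^\pm-\nu^\pm .
$$

These functions satisfy (4). Furthermore, $q^+-q^-=-2\varepsilon\mathcal Nw-(\nu^+-\nu^-)$, so (10) gives (9).

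The functions $\bar p$ and $\bar y$ have mean $c$ over $[0,2T]$. If $Ac=b$, then $\bar\zeta$ is periodic, and hence so are $\zeta^\pm$ and $q^\pm$.

For the last assertion, multiply $w$ by a smooth function that vanishes near $0$ and equals $1$ on $[1,\infty)$. On $[0,1)$, use $\bar p=c$ and $\nu^\pm=0$ instead. Then $p_i^\pm\in B_i$ there for small $\varepsilon$. Take any solution $\bar y$ of its equation, and keep the other definitions. ∎

### 3.4 The Exact Threshold for Moving Data

**Theorem 6** *Assume (D). The following statements are equivalent.*

*(a) $M\succeq0$ and $H\succ0$.*

*(b) The network forgets its initial state for all data.*

*(c) The network forgets its initial state for all ball data.*

*If $\mu<0$, the following also hold.*

*(i) For every small $\omega>0$ and every $\delta>0$, there are $2\pi/\omega$-periodic unit vectors $N_i(t)$, each within $\delta$ of a constant in $C^1$, and a number $\sigma>0$ with this property. For the data $q=0$, $d=0$, $\Omega_i(t)=N_i(t)^\perp$,*

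$$
\limsup_{t\to\infty}e^{-\sigma t}\|y(t)\|>0
$$

*for all initial states outside a proper linear subspace.*

*(ii) If the balls have a common center that satisfies the equality constraints, some periodic, piecewise continuous $q$ produces two periodic solutions with different outputs $y$.*

**Proof** *(a) implies (b).* By Lemma 1 with $\Delta q=0$, the function $V$ is nonnegative and nonincreasing. Hence $\Delta y$ and $\Delta\zeta$ are bounded, and $\Delta\dot y$ and $M^{1/2}\Delta y$ belong to $L^2$. By (B2), $M^{1/2}\Delta y\to0$.

Since $\Delta\dot\zeta=A\Delta y$, for every $t_1>0$ we have

$$
\|A\Delta y(t)\|\le\frac{2\sup\|\Delta\zeta\|}{t_1}+\sqrt{t_1}\,\|A\Delta\dot y\|_{L^2[t,\infty)} .
$$

Letting $t\to\infty$ and then $t_1\to\infty$ gives $A\Delta y\to0$. Since $H=M+A^TA/\kappa\succ0$, it follows that $\Delta y\to0$.

*(b) implies (c).* This is immediate.

*(c) implies (a), and (ii).* Suppose that $\mu<0$. Choose a regular $\xi$ with $\xi^TM\xi<0$, and use case 3 of Lemma 4. For small $\eta$, all $\theta_i$ are negative, so we may take $\rho_i=-\theta_i$ in Lemma 5. Then $q^+=q^-$, whereas $y^+-y^-=2\varepsilon\dot w$ is a nonzero periodic function. Thus (c) fails. The periodic version of Lemma 5 gives (ii).

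Suppose instead that $M\succeq0$ and $H$ is not positive definite. Then $H\xi=0$ and $A\xi=0$ for some $\xi\ne0$. Set $\zeta=t(Ac-b)$ and $q=-Hc+A^T(b-\zeta)$. For small $\varepsilon$, both $y=c+\varepsilon\xi$ and $y=c-\varepsilon\xi$ solve (4). Again (c) fails.

*Proof of (i).* Choose $\xi$ as in the case $\mu<0$, and use case 2 of Lemma 4. For small $\eta$, Lemma 3 gives $\sigma>0$ and $G=\mathcal Nw$. The vectors $N_i=G_i/\|G_i\|$ are periodic and equal $g_i/\|g_i\|+O(\eta)$ in $C^1$.

Take $y=\dot w$ and $\zeta=Aw$. Then $u=\mathcal Pw-G$, and (8) gives $\phi_t(u)=\mathcal Pw$. Hence (4) holds. The function $e^{-\sigma t}y=\eta\dot\psi+O(\eta^2)$ is periodic and nonzero. For these data the network is linear, so the initial states with $e^{-\sigma t}y(t)\to0$ form a proper subspace. ∎

**Remark 3.2** Suppose that $H\succ0$ and $\mu<0$. In (i), the optimal solution is $0$ at every time. By Theorem 2, the network would converge to it if the hyperplanes were frozen at any instant. The divergence is caused entirely by their motion.

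**Remark 3.3** Under (D) and $H\succ0$, the network forgets its initial state for all data exactly when

$$
\kappa\ge\lambda_{\max}(H^{-1}K).
$$

For $\kappa=1$ we have $M=Q$, so every local cost must be convex. A gain above 1, such as the gain 2 chosen in [1], is therefore necessary for nonconvex local costs under arbitrary moving data.

### 3.5 The Exact Sensitivity to the Costs

For a class of data, let $\Gamma\in[0,\infty]$ be the least constant such that

$$
\int_0^{t_1}\|\Delta y\|^2dt\le\Gamma^2\int_0^{t_1}\|\Delta q\|^2dt \tag{11}
$$

for all $t_1>0$ and all pairs of solutions with the same initial state, the same $d$ and the same $\Omega$.

**Theorem 7** *Assume (D). Both for the class of all data and for the class of ball data,*

$$
\Gamma=\begin{cases}\infty,&\mu\le0,\\1/\mu,&0<\mu\le2,\\1/(2\sqrt{\mu-1}),&\mu\ge2.\end{cases}
$$

**Proof** Let $\mu>0$ and $\beta=\min\{1,\mu/2\}$. We have

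$$
-\Delta p^T\Delta q\le\beta\|\Delta p\|^2+\frac{\|\Delta q\|^2}{4\beta},\qquad\|\Delta p\|^2=\|\Delta y\|^2+\|\Delta e\|^2+\frac1\kappa\frac d{dt}\|\Delta y\|^2 .
$$

Substitution in (5) gives

$$
\frac d{dt}\Big(V-\frac\beta\kappa\|\Delta y\|^2\Big)\le-(\mu-\beta)\|\Delta y\|^2+\frac{\|\Delta q\|^2}{4\beta}.
$$

The function in parentheses is nonnegative and vanishes at $t=0$. Hence $\Gamma^2\le1/(4\beta(\mu-\beta))$, which is the stated upper bound.

Conversely, let $\mu$ be arbitrary, and suppose that (11) holds for ball data with a finite $\Gamma$. Take a regular $\xi$, any $\omega>0$, and case 1 of Lemma 4. Apply Lemma 5 with equal initial states. Dividing (11) by $t_1$ and letting $t_1\to\infty$ gives

$$
\int_0^T\|\dot w\|^2dt\le\Gamma^2\sum_i(\theta_i+\rho_i)^2\int_0^T\|(\mathcal Pw)_i\|^2dt .
$$

Let $\rho_i\to0$, divide by $\eta^2\omega^2T/2$, and let $\eta\to0$. By the formula for $\theta_i^0$ and the Cauchy–Schwarz inequality,

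$$
\|\xi\|^2\le\Gamma^2(1+\tau)\sum_i(\theta_i^0)^2\|\xi_i\|^2\le\frac{\Gamma^2}{1+\tau}\|(M+\tau I)\xi\|^2 .
$$

By density, the inequality between the outer terms holds for every $\xi$. An eigenvector for $\mu$ gives

$$
1+\tau\le\Gamma^2(\mu+\tau)^2\qquad\text{for all }\tau>0 .
$$

If $\mu\le0$, letting $\tau\downarrow-\mu$ gives a contradiction. If $0<\mu\le2$, let $\tau\downarrow0$. If $\mu>2$, take $\tau=\mu-2$. ∎

### 3.6 The Remaining Dimensions

For $m\ge2$, condition (D) fails exactly when $n=1$ or $m=n=2$. In both cases the criterion itself fails.

**Theorem 8** *Let $\kappa=2$, let there be no equality constraints, and suppose that $n=1$ or $m=n=2$. For every connected graph there are matrices $Q_i$ such that $\mu<0$, yet the network forgets its initial state for all data.*

**Proof** We first find a block diagonal $Q^0$ such that $M^0=Q^0+L/2$ is positive semidefinite, with kernel spanned by a unit vector $\xi$ satisfying $L\xi\ne0$ and

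$$
x\in\operatorname{ran}L,\quad\xi_i^Tx_i=0\ \text{ for all }i\quad\Longrightarrow\quad x=0. \tag{12}
$$

If $n=1$, choose a positive nonconstant $\xi$ and put $Q_i^0=-(L\xi)_i/(2\xi_i)$. Then

$$
y^TM^0y=\frac12\sum_{i<j}a_{ij}\xi_i\xi_j\Big(\frac{y_i}{\xi_i}-\frac{y_j}{\xi_j}\Big)^2,
$$

and the required properties follow.

If $m=n=2$, put $D=\operatorname{diag}(1,2)$ and choose $Q^0$ so that

$$
y^TM^0y=\frac{a_{12}}2\Big[(y_1-D^{-1}y_2)^TD(y_1-D^{-1}y_2)+\big((1,-1)\,y_2\big)^2\Big].
$$

This is possible because the cross term is $-a_{12}y_1^Ty_2$. The kernel has blocks proportional to $(1,\frac12)$ and $(1,1)$. These are independent, which gives (12) and $L\xi\ne0$.

Now let $Q=Q^0-\delta^2I$ with $\delta>0$, so that $\mu=-\delta^2$. Consider two solutions with the same data, and omit $\Delta$ from their differences. Put $x=A^T\chi\in\operatorname{ran}L$. Then $\dot x=Lp$ and, by (6), $-\nu=e+My+x$. Define

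$$
U(y,x)=\frac{\|y\|^2\,y^Tx}{\|y\|^2+\|x\|^2},\qquad U(0,0)=0 .
$$

This function is $C^1$, and both partial gradients have norm at most $\frac32\|y\|$. At $x=0$ they are $\nabla_yU=0$ and $\nabla_xU=y$. Along solutions,

$$
\dot U=J(y,e,x):=2e^T\nabla_yU+(y+e)^TL\nabla_xU .
$$

We claim that, for small $\delta$,

$$
\|e\|^2+y^TM^0y+p^T\nu+\delta J\ge2\delta^2(\|y\|^2+\|e\|^2) \tag{13}
$$

for all $(y,e,x)$ with $x\in\operatorname{ran}L$ and $p_i^T\nu_i\ge0$ for every $i$.

Otherwise there are violating triples along a sequence $\delta\to0$. By homogeneity we may assume $\|y\|^2+\|e\|^2=1$. Then $J$ is bounded, so the three nonnegative terms on the left of (13) tend to zero. Along a subsequence, $e\to0$, $y\to\pm\xi$ and every $p_i^T\nu_i\to0$.

Since $e+My\to0$, we obtain $p_i^Tx_i\to0$. As $p\to\pm\xi$, (12) gives $\|x\|\le o(1)+o(1)\|x\|$, so $x\to0$. Therefore $J\to\xi^TL\xi>0$. But a violation of (13) forces $J<2\delta$. This contradiction proves the claim.

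Combining (5) and (13) gives

$$
\frac d{dt}(V-\delta U)\le-\delta^2(\|y\|^2+\|e\|^2).
$$

Since $|U|\le\|A\|\|y\|\|\chi\|$, we have $V-\delta U\ge0$ for small $\delta$. Thus $y,\dot y\in L^2$, and (B2) gives $y\to0$. ∎

## 4 Illustrative Example

Take three agents on a triangle with unit weights. Let $n=2$, $\kappa=2$ and $q=0$, with no equality constraints, and let

$$
Q_1=-I,\qquad Q_2=Q_3=2I .
$$

Omitting the factor $\otimes I_2$, we have

$$
Q+L=\begin{pmatrix}1&-1&-1\\-1&4&-1\\-1&-1&4\end{pmatrix},\qquad 2Q+L=\begin{pmatrix}0&-1&-1\\-1&6&-1\\-1&-1&6\end{pmatrix}.
$$

The first matrix has leading minors $1,3,5$. The second has smallest eigenvalue $2\mu=(5-\sqrt{33})/2<0$. So the condition of [1] fails, while Theorem 2 covers every fixed problem with a KKT pair.

Give all agents the line spanned by $(\cos\omega t,\sin\omega t)$. The optimal solution is always $0$. The symmetry of this example allows a rotating solution, a device similar to the lifting in [15]. Identify $\mathbb R^2$ with $\mathbb C$, put $\lambda=\sigma+\mathrm i\omega$, and seek $\mathcal Pw=xe^{\lambda t}$ with $x\in\mathbb R^3$. For $w=xe^{\lambda t}/(\lambda+\lambda^2/2)$,

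$$
\mathcal Nw=Z(\lambda)xe^{\lambda t},\qquad Z(\lambda)=I+\frac{M-I}{1+\lambda/2}+\frac L\lambda .
$$

The pair $y=\dot w$, $\zeta=Aw$ solves (4) exactly when $\operatorname{Re}Z(\lambda)x=0$.

At $\sigma=0$, the symmetric matrix $\operatorname{Re}Z$ equals $(M+\frac{\omega^2}4I)/(1+\frac{\omega^2}4)$. It has a negative eigenvalue whenever

$$
0<\omega^2<\sqrt{33}-5 .
$$

As $\sigma\to\infty$, it tends to $I$. Hence it is singular for some $\sigma>0$. The network therefore converges when the line is at rest, and has an exponentially growing solution at every angular speed $0<\omega\le0.86$.

Finally, $Q+\gamma L\succeq0$ holds exactly when $\gamma\ge2/3$. By Theorem 6, forgetting is restored by raising $\kappa$ to $3$, or by raising the common edge weight to $4/3$. No smaller value works in either case.

## 5 Conclusion

For fixed data with multipliers, positive definiteness of $Q+C^TC+L$ is enough for the network of [1]. When $(m-1)(n-1)\ge2$, the matrix $2Q+C^TC+L$ gives the exact threshold for moving data, and its smallest eigenvalue gives the exact sensitivity to the linear costs. Both are already attained with any fixed family of balls. We have not determined the threshold in the remaining dimensions, or when the local sets are restricted to boxes.

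## Appendix

### A. Regular Vectors

**Lemma 9** *Under (D), regular vectors are dense in $\mathbb R^{mn}$.*

**Proof** A principal minor of $L_\xi$ of order $m-1$ is a polynomial in $\xi$. When all $\xi_i$ equal one unit vector, $L_\xi=L_m$, and the minor is nonzero by connectivity. Hence $L_\xi$ has rank $m-1$ on an open dense set. Since $n\ge2$, we may also assume that the $\xi_i$ are pairwise linearly independent.

Consider the subspace

$$
\mathcal Z=\Big\{g:\ \sum_ig_i=0,\ \ g_i^T\xi_i=0\text{ for all }i\Big\}\subset\operatorname{ran}L\subset\operatorname{ran}K .
$$

If $m=2$, then $n\ge3$, and we take $g_1=-g_2\ne0$ orthogonal to both $\xi_1$ and $\xi_2$.

If $m\ge3$, fix $i$ and choose two other indices $j,k$. Since $\xi_j^\perp+\xi_k^\perp=\mathbb R^n$, every nonzero $g_i\in\xi_i^\perp$ extends to an element of $\mathcal Z$. Thus each set $\{g\in\mathcal Z:g_i=0\}$ is a proper subspace, and finitely many proper subspaces cannot cover $\mathcal Z$. ∎

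### B. Projection Operator and a Convergence Fact

The projection $\phi$ onto a nonempty closed convex set $\Omega$ satisfies [16]

$$
\big(\phi(u)-\phi(u')\big)^T\big[(u-\phi(u))-(u'-\phi(u'))\big]\ge0. \tag{B1}
$$

It is the gradient of the convex $C^1$ function $\Phi(u)=\max_{x\in\Omega}(x^Tu-\frac12\|x\|^2)$.

For a locally absolutely continuous function $x$,

$$
x,\dot x\in L^2[0,\infty)\quad\Longrightarrow\quad x(t)\to0, \tag{B2}
$$

because $\|x\|^2$ and its derivative are both integrable.
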